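# Hidden pile-up for the Laplace likelihood estimator of a first order moving average

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the model $X_t=Z_t-\theta_0Z_{t-1}$, Breidt, Davis, Hsu and Rosenblatt estimate $\theta_0$ by the local maximizer $\hat\theta_n$ of a joint Laplace likelihood that lies nearest to 1. We ask whether this estimator leaves the unit root when the true parameter does. With positive probability it does not. Let $\theta_0=1+\gamma/n$, and let first $n$ and then $|\gamma|$ tend to infinity. The atom of $\hat\theta_n$ at 1 disappears, but $P(0<n|\hat\theta_n-1|<\epsilon)$ tends to a constant $p_*\in(0,1)$ that depends neither on $\epsilon$ nor on the noise distribution. At every fixed $\theta_0\ne1$ the estimator is inconsistent.

The first result comes from a limit theorem for all local maxima of the likelihood within $O(1/n)$ of the unit root. Every critical point of the limiting objective function, including every saddle, carries a random cluster of them, of width $O_P(n^{-3/2})$. The theorem also gives the limit distribution of $n(\hat\theta_n-1)$. Even at $\theta_0=1$, this differs from the distribution previously proposed.

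## 1. Introduction

Suppose that $X_1,\dots,X_n$ are observed from the first order moving average

$$X_t=Z_t-\theta_0Z_{t-1},\tag{1.1}$$

where $\{Z_t\}$ is iid. When $\theta_0=1$, Gaussian likelihood estimators converge at rate $n$ and equal 1 with positive limiting probability. Davis and Dunsmuir [6] analyzed this pile-up effect for the local maximizer nearest to 1, and their theory leads to tests for a unit root [5]. The Gaussian pile-up fades when $\theta_0$ moves away from 1. For fixed $|\theta_0|<1$, its probability decays faster than any power of $n$ (Anderson and Takemura [1]).

Breidt, Davis, Hsu and Rosenblatt [3] replaced the Gaussian density by the Laplace density and treated the initial innovation as a parameter. Maximizing their joint likelihood amounts to minimizing

$$\ell_n(\theta,z_0)=\max(1,|\theta|)\sum_{t=0}^n|z_t|,\qquad z_t=X_t+\theta z_{t-1}.\tag{1.2}$$

For $\theta>1$ they use $z_n-\sum_tX_t$ in place of $z_0$, which does not change the positive values of $\theta$ at which local minima occur. Their estimator $\hat\theta_n$ is the value nearest to 1 at which $\ell_n$ has a local minimum. For $\theta_0=1$ they found the finite-dimensional limit $U$ of the rescaled objective function and derived from it a pile-up probability, about $0.82$ for Laplace noise. They also proposed, with the proof deferred, that $n(\hat\theta_n-1)$ converges to the local minimizer of $U$ nearest to the origin [3, (3.2)].

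We ask whether $\hat\theta_n$ moves away from 1 when $\theta_0$ does. The proposed limit, extended to $\theta_0=1+\gamma/n$, suggests that it should. For large $|\gamma|$, the only critical point of $U$ near the unit root is a saddle. However, $\ell_n$ is creased along the curves on which a residual vanishes, and the creases can trap a local minimum at the saddle. We show that this happens with a universal limiting probability $p_*\in(0,1)$. The estimate is then almost, but not exactly, equal to 1, so a count of exact pile-ups misses it. A test that rejects $\theta_0=1$ when $n|\hat\theta_n-1|$ exceeds a positive constant has local power tending to $1-p_*$ as $|\gamma|\to\infty$.

Davis and Song [7, 8] developed functional limit theorems for unit root objective functions. Such theorems show that some sequence of local optimizers converges [8, Remark 2.1], but they do not control all local optimizers. For smooth losses, empirical and population critical points correspond one to one under suitable conditions (Mei, Bai and Montanari [12]). Reeds [13] found a limit law for the number of false maxima of the Cauchy likelihood, which are caused by outliers.

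The closest work on the mechanism studied here is by Wang, Díaz and Jiang [15]. They exhibit a nonsmooth empirical risk whose sharp local minima accumulate at population saddles, and give lower bounds for the expected number of these minima and the probability that one occurs. In our problem the limiting surface is itself random. We obtain the exact joint limit law of the numbers of local minima at all of its critical points.

Section 2 contains this limit theorem. Section 3 derives the limit distribution of $\hat\theta_n$, the constant $p_*$, and the inconsistency at fixed $\theta_0$.

## 2. Main result

Throughout, $Z_t$ has mean 0, median 0, finite variance $\tau^2$, and a density $f$ that is continuous near 0, with $f_0=f(0)>0$. The scale is chosen so that $E|Z_t|=1$, and then $\tau>1$. Fix $\gamma\in\mathbb R$ and put

$$N=\sqrt n,\quad \theta_0=1+\gamma/n,\quad\theta=1+\beta/n,\quad z_0=Z_0+\alpha/N,\quad x=(\beta,\alpha).$$

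Let $\mathcal N_n$ be the counting measure on those $\beta$ for which $(\beta,\alpha)$ is a local minimizer of $\ell_n$ for some $\alpha$.

Let $(S,W)$ be the Brownian limit of the normalized partial sums of $(Z_t,\operatorname{sign}Z_t)$. Its variances are $\tau^2$ and 1, and its covariance is 1. With $J_\beta(s)=\int_0^se^{\beta(s-r)}dS(r)$, define

$$\begin{gathered}u(s,x)=(\beta-\gamma)J_\beta(s)+\alpha e^{\beta s},\\ R(x)=\beta^++\int_0^1u\,dW,\qquad U(x)=R(x)+f_0\int_0^1u^2\,ds.\end{gathered}\tag{2.1}$$

For $\gamma=0$ this is the limit process of [3], where $u(1,x)$ is used as the second coordinate when $\beta>0$. Put $V(\beta)=\min_\alpha U(\beta,\alpha)$, attained at $\hat\alpha(\beta)$. The function $V(\beta)-\beta^+$ is smooth. We write $Y=V'(0-)$, so that $V'(0+)=Y+1$.

A *critical point* is an $x$ with $\beta\ne0$ and $\nabla U(x)=0$. At such a point let $v(s)=\nabla u(s,x)$, and split the Hessian $H=\nabla^2U(x)$ as

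$$H=A+C,\qquad A=2f_0\int_0^1vv^\top ds,\qquad C=\nabla^2R+2f_0\int_0^1u\,\nabla^2u\,ds.\tag{2.2}$$

Note that $C_{22}=0$. The matrix $A$ is the curvature contributed by the creases of $\ell_n$, and $C$ is the curvature between them.

To describe $\ell_n$ under a further magnification by $N$, let $\Pi=\{(s_i,p_i)\}$ be a Poisson process of intensity $f_0$ on $[0,1]\times\mathbb R$, and write $v_i=v(s_i)$. For $g,y\in\mathbb R^2$ set

$$\Phi(y)=g\cdot y+\tfrac12y\cdot Cy+\sum_i\big\{|p_i+v_i\cdot y|-\operatorname{sign}(p_i)(p_i+v_i\cdot y)\big\}.\tag{2.3}$$

The sum is locally finite. Let $\mu$ be the product of Lebesgue measure in $g$ and the law of $\Pi$. Let $\kappa$ be the number of local minimizers of $\Phi$, and $\kappa_0$ the number in the unit square. Define

$$\pi_k(v,C)=\frac1{k|\det H|}\int\kappa_0\,1_{\{\kappa=k\}}\,d\mu\quad(k\ge1),\qquad\pi_0=1-\sum_{k\ge1}\pi_k.\tag{2.4}$$

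**Theorem 2.1.** *For every $T>0$, the restriction of $\mathcal N_n$ to $[-T,T]$ converges in distribution to that of*

$$\mathcal N=1_{\{-1<Y<0\}}\delta_0+\sum_{x=(\beta,\alpha)\ \mathrm{critical}}K_x\,\delta_\beta,\tag{2.5}$$

*jointly with $\mathcal N_n(\{0\})\to\mathcal N(\{0\})$. Given $(S,W)$, the $K_x$ are independent, and $K_x$ has distribution $\{\pi_k(v,C)\}$ and mean*

$$m=\frac{\det A+2f_0\int_0^1(v^\perp\cdot Cv^\perp)^+\,ds}{|\det H|}>0,\qquad v^\perp=(v^{(2)},-v^{(1)}).\tag{2.6}$$

*If $b_n\to\infty$ and $\epsilon_n\to0$, then, with probability tending to one, any two atoms of $\mathcal N_n$ in $[-T,T]$ that are within $\epsilon_n$ of each other are within $b_n/N$.*

**Remark.** The sum in (2.5) includes the saddles of $U$, which correspond to the local *maxima* of $V$. That (2.4) defines a probability distribution is part of the assertion.

The proof needs two lemmas.

**Lemma 2.2.** *For a given $T>0$, the following hold almost surely.*

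*(a) Whenever $\beta\ne\tilde\beta$, we have $u(s,x)\ne u(s,\tilde x)$ for almost every $s$. Whenever $\beta\neq0$ and $\xi\in\mathbb R^2\setminus\{0\}$, the function $\xi\cdot\nabla u(\cdot,x)$ is not constant on any interval.*

*(b) $Y\notin\{-1,0\}$, and every critical point has $\det H\ne0$ and $C_{12}\ne0$. Finitely many critical points have $|\beta|\le T$, none has $|\beta|=T$, and no two have the same $|\beta|$.*

*(c) $V$ has a local minimizer.*

*Proof.* Let $S_1(s)=\int_0^sS$. Modulo functions that are $C^2$ in $s$,

$$u\equiv(\beta-\gamma)(S+\beta S_1),\qquad\partial_\beta u\equiv S+(2\beta-\gamma)S_1,\qquad\partial_\beta^2u\equiv2S_1.\tag{2.7}$$

(a) The second assertion follows because $S$ is nowhere differentiable and $\partial_\alpha u=e^{\beta s}$. If the first fails, then $S$ agrees with a $C^1$ function on a set of positive measure. At each density point $s$ in that set, the proportion of $r\in(0,\delta)$ with $|S(s+r)-S(s)|\le r^{3/4}$ tends to 1 as $\delta\to0$. For fixed $s$ this event has probability zero, since the expected proportion tends to 0. Fubini's theorem completes the argument.

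(b) Write $W=\tau^{-2}S+(1-\tau^{-2})^{1/2}W^\circ$, with $W^\circ$ a standard Brownian motion independent of $S$. Given $S$, the field $U-\beta^+$ is smooth and Gaussian. A vector of its derivatives is nondegenerate whenever the corresponding derivatives of $u$ are linearly independent. By (2.7), this applies to $(\nabla U,H_{12},H_{11})$ at any point, and hence to $(\nabla U,C_{12})$. It also applies to $(\nabla U(x),\nabla U(\tilde x))$ when $\beta\ne\tilde\beta$.

We use two standard facts about a smooth field from $\mathbb R^a$ to $\mathbb R^b$ whose one-point densities are locally uniformly bounded [2, Propositions 6.5 and 6.11]. Almost surely, it has no degenerate zeros if $a=b$, and no zeros if $a<b$. Apply the first fact to $\nabla U$. Apply the second to $(\nabla U,C_{12})$, to $(\nabla U(\beta,\alpha),\nabla U(-\beta,\tilde\alpha))$, and to the one-sided gradients on the lines $\beta=0,\pm T$. Finiteness follows because the zeros of $V'$ are simple and stay away from 0.

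(c) We have $V(\beta)=U(\beta,0)-\{\partial_\alpha U(\beta,0)\}^2/(4f_0\int_0^1 e^{2\beta s}ds)$. As $\beta\to-\infty$, second moments show that $\int J_\beta\,dW$ and $\partial_\alpha U(\beta,0)$ are $O_P(|\beta|^{-1/2})$, and that $|\beta|\int J_\beta^2\to\tau^2/2$ in probability. Thus $V(\beta)\to\infty$ in probability.

For $\beta\to+\infty$, use $u(1,x)$ as second coordinate and apply Itô's product rule. This gives $V(\beta)=\gamma+\check V(-\beta)$, where $\check V$ is built from $-\gamma$ and the time-reversed Brownian motions. So again $V(\beta)\to\infty$ in probability. Hence $P\{\min(V(b),V(-b))>V(0)\}\to1$ as $b\to\infty$. □

The next lemma concerns perturbations of $\Phi$ of the form

$$\Psi(y)=q(y)+\sum_i\{|\rho_i(y)|-\operatorname{sign}(p_i)\rho_i(y)\},\tag{2.8}$$

where $q$ and the $\rho_i$ are $C^2$, and the terms are indexed by points $(s_i,p_i)$ with $p_i\neq0$. Let $\partial\Psi(y)$ be the set of vectors

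$$\nabla q(y)+\sum_i(\lambda_i-\operatorname{sign}p_i)\nabla\rho_i(y),$$

where $\lambda_i=\operatorname{sign}\rho_i(y)$ if $\rho_i(y)\ne0$, and $\lambda_i\in[-1,1]$ otherwise. We use the same notation for any sum of a smooth function and absolute values of smooth functions. Call $y$ *stationary* if $0\in\partial\Psi(y)$. Every local minimizer is stationary, because the directional derivative is the support function of $\partial\Psi(y)$.

The lines $p_i+v_i\cdot y=0$ divide the plane into *faces*: cells, edges and vertices. Call $\Phi$ *generic* if no two lines coincide, no three meet, and two conditions hold at every stationary point. First, the multipliers $\lambda_i$ of the lines through the point lie in $(-1,1)$. Second, $C$ is nondegenerate on the tangent space of its face. Finally, let $\phi$ be the standard normal density on $\mathbb R^2$, and put

$$M=\int\phi(\nabla\Phi(y))\,dy,\qquad\bar v=\sup|v|+2.$$

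**Lemma 2.3.** *Let $v$ be continuous and nowhere zero, and let $C$ be symmetric with $C_{22}=0$. Suppose that $H=2f_0\int vv^\top+C$ is nonsingular.*

*(a) For each $\epsilon>0$ there is $\eta\in(0,1)$ with the following property. Let $|y|=r\ge1/\eta$ and $|\rho_i(0)-p_i|\le1$ for all $i$. Suppose that $|\nabla\rho_i-v_i|\le\eta$ and $\|\nabla^2q-C\|\le\eta$ on the segment $[0,y]$, and that*

$$\big|\#\{i:s_i\le a,\ 0<\pm p_i\le b\}-f_0ab\big|\le\eta r\qquad(0\le a\le1,\ 0\le b\le\bar vr).\tag{2.9}$$

*Then every element of $\partial\Psi(y)$ is within $\epsilon r$ of $\nabla q(0)+Hy$.*

*(b) Let $\Phi$ be generic, with no stationary point on the boundary of a closed disc. Suppose that on this disc $\Psi_n$ has a fixed finite number of terms, whose ingredients $q,\rho_i,p_i$ converge to those of $\Phi$, the functions converging in $C^2$. Then for large $n$ the local minimizers of $\Psi_n$ in the disc are strict, are as many as those of $\Phi$, and converge to them.*

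*(c) For $\mu$-almost every $(g,\Pi)$, the function $\Phi$ is generic, $\kappa<\infty$ and $0<M<\infty$. The sum $\sum_kk\pi_k$ equals the ratio in (2.6), and*

$$\pi_k=\frac1{|\det H|}\int1_{\{\kappa=k\}}\frac{\phi(g)}M\,d\mu\qquad(k\ge1).\tag{2.10}$$

*Proof.* (a) Consider a sequence of instances with $\eta\to0$ and $y/r\to e$. By (2.9), the measures $r^{-1}\sum_i\delta_{(s_i,p_i/r)}$ converge weakly to $f_0\,ds\,dp$ on $[0,1]\times[-\bar v,\bar v]$. Terms with $|p_i|>\bar vr$ contribute nothing, and $\rho_i(y)/r=p_i/r+v_i\cdot e+o(1)$ uniformly in $i$. For any admissible multipliers it follows that

$$\frac1r\sum_i(\lambda_i-\operatorname{sign}p_i)\nabla\rho_i(y)\to f_0\iint\{\operatorname{sign}(p+v\cdot e)-\operatorname{sign}p\}\,v\,dp\,ds=Ae,$$

since the integrand is bounded and continuous off a null set. Also $\{\nabla q(y)-\nabla q(0)\}/r\to Ce$.

(b) Stationary points of $\Psi_n$ can accumulate only at stationary points of $\Phi$. Their multipliers then converge to the unique multipliers of $\Phi$. For the lines through the limit point these lie in $(-1,1)$, so eventually exactly the corresponding $\rho_i$ vanish. The equations $\rho_i=0$ and the stationarity equation form a system in $(y,\lambda)$ whose Jacobian is nonsingular by genericity. Hence there is exactly one stationary point of $\Psi_n$ near each one of $\Phi$.

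Near such a point, $\Psi_n$ is a smooth Lagrangian with zero gradient plus $\sum(|\rho_i|-\lambda_i\rho_i)$, summed over the vanishing terms. This sum is zero on the face and at least a positive multiple of $\sum|\rho_i|$ off it. The point is therefore a strict local minimizer if the Hessian of the Lagrangian is positive definite along the face. It is not a local minimizer if that Hessian has a negative direction along the face. The Hessian tends to $C$, which proves (b).

(c) Apply Chebyshev's inequality for dyadic $r$ and a finite grid of values of $(a,b/r)$, and use the monotonicity of the counts. This shows that (2.9) fails for some $r\ge r_0$ with probability at most $c_\eta/r_0$. By (a), almost surely $\partial\Phi(y)=Hy+o(|y|)$ as $|y|\to\infty$. Thus $0<M<\infty$, and the stationary points form a bounded set.

Almost surely no two lines coincide and no three meet. For each face, the $g$ that make a point of it stationary are the values of the affine map

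$$(y,\lambda)\mapsto-Cy-\sum_i(\lambda_i-\operatorname{sign}p_i)v_i,$$

whose domain is two-dimensional. Its absolute Jacobian is $|\det C|$ for a cell, $|v_i^\perp\cdot Cv_i^\perp|/|v_i|$ for an edge, and $|\det(v_i,v_j)|$ for a vertex. Singular maps, and the boundaries of the domains, have null images. Hence $\Phi$ is generic for almost every $g$. Each face then contains at most one stationary point, so $\kappa<\infty$.

The same Jacobians give $\int\kappa_0\,d\mu$. Cells contribute nothing, since $C$ is not positive definite. Two lines with marks $s,s'$ meet in the unit square for a set of $(p,p')$ of area $|\det(v(s),v(s'))|$, and their multipliers fill a square of area 4. So vertices contribute

$$\tfrac12f_0^2\iint4\det(v(s),v(s'))^2\,ds\,ds'=\det A.$$

The length of a line inside the unit square, integrated over $p$, is $|v(s)|$, and its multiplier fills an interval of length 2. So edges contribute $2f_0\int(v^\perp\cdot Cv^\perp)^+ds$. This proves the formula for the mean.

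Finally, the shift $T_a:\Phi\mapsto\Phi(\cdot+a)-\Phi(a)$ replaces $p_i$ by $p_i+v_i\cdot a$ and $g$ by $\nabla\Phi(a)$. Since $\nabla\Phi(a)-g$ depends only on $\Pi$, the shift preserves $\mu$. It also preserves $\kappa$ and $M$, and $\kappa=\int\kappa_0\circ T_a\,da$. Therefore

$$\int_{\{\kappa=k\}}\frac{\kappa\,\phi(g)}M\,d\mu=\int\!da\int_{\{\kappa=k\}}\frac{\kappa_0\,\phi(\nabla\Phi(-a))}M\,d\mu=\int_{\{\kappa=k\}}\kappa_0\,d\mu,$$

which gives (2.10). □

*Proof of Theorem 2.1.* We condition on all innovations except the very small ones, which are responsible for the creases. The position of a cluster still fluctuates over a range much larger than its width. We handle this with a local limit theorem. The letter $c$ denotes positive constants. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$.

*Step 1: conditioning.* Put $\zeta_t=NZ_t$ and $w_t(x)=N\{\max(1,\theta)z_t-Z_t\}$, so that

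$$F_n(x):=N\ell_n=\sum_t|\zeta_t+w_t(x)|.$$

From $z_t-Z_t=\theta(z_{t-1}-Z_{t-1})+(\theta-\theta_0)Z_{t-1}$ we get, for $\beta\le0$,

$$w_t(x)=\alpha\theta^t+\frac{\beta-\gamma}N\sum_{j<t}\theta^{t-1-j}Z_j.$$

For $\beta\ge0$, multiply this expression by $\theta$ and add $\beta Z_t/N$.

Fix $L>0$ and $D=[-T-1,T+1]\times[-T',T']$. The norm $\|\cdot\|$ will be the $C^2$ norm, taken separately on the halves $\beta\le0$ and $\beta\ge0$ of $D$. Let $\mathcal I=\{t:|\zeta_t|\le L\}$. Define $\tilde w_t$ like $w_t$, but with $Z_j$ replaced by 0 for $j\in\mathcal I$, and put

$$R_n=N^{-1}\sum_{t\notin\mathcal I}\operatorname{sign}(Z_t)\tilde w_t.$$

The iid vectors $(Z_t,\operatorname{sign}Z_t)1_{\{t\notin\mathcal I\}}$ have mean $o(1/N)$, by continuity of $f$ at 0. Their normalized partial sums therefore converge to $(S,W)$. These sums are $L^2$-bounded martingales plus drifts of vanishing variation, so stochastic integrals against them converge jointly with them [11, Theorem 2.2]. Together with $n^{-1}\sum_{t\notin\mathcal I}|Z_t|\to1$, which produces the term $\beta^+$, this gives finite-dimensional convergence of $R_n$ to $R$.

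On each half, $R_n$ is affine in $\alpha$. Its coefficients are polynomials in $\beta$ whose second moments are uniformly bounded on complex discs. By Cauchy's formula, they are tight as random entire functions. Using Skorokhod's representation and summation by parts, we may thus assume that, almost surely,

$$\begin{gathered}\max_t\|\tilde w_t-u(t/n,\cdot)\|\to0,\qquad\|R_n-R\|\to0,\\ N^{-1}\sum_{t\in\mathcal I}\delta_{t/n}\to2Lf_0\,ds,\qquad\max_k\Big|\sum_{t\le k,\,t\notin\mathcal I}\operatorname{sign}Z_t\Big|=O(N).\end{gathered}\tag{2.11}$$

From now on we condition on $\mathcal I$ and $\{Z_t:t\notin\mathcal I\}$, along a sequence for which (2.11) and Lemma 2.2 hold. We also assume that $|\hat\alpha(\beta)|<T'$ for $|\beta|\le T$ and that $|u|<L/3$ on $[0,1]\times D$. This excludes an event of arbitrarily small probability when $T'$ and then $L$ are large. The $\zeta_t$, $t\in\mathcal I$, are now iid on $[-L,L]$, with a continuous density that tends uniformly to $1/(2L)$.

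Let $\Delta_t=w_t-\tilde w_t$ and $\Delta_*=\sum_{t\notin\mathcal I}\operatorname{sign}(Z_t)\Delta_t$. Each of $N\Delta_t$ and $\Delta_*$ has the form $N^{-1}\sum_{j\in\mathcal I}c_j(\beta)\zeta_j$, with nonrandom polynomials $c_j$ that are uniformly bounded on complex discs. For $\Delta_*$ this follows by summation by parts from the last relation in (2.11).

Since $E\zeta_j=o(1)$ and $|\mathcal I|=O(N)$, these sums have mean $o(1)$. By Hoeffding's inequality, each deviates from its mean by more than $N^{-1/4}$ with probability at most $4e^{-\sqrt N/c}$. Apply this at $n$ equally spaced points of a large circle and use Cauchy's estimates. Off a negligible event,

$$N\max_t\|\Delta_t\|+\|\Delta_*\|=o(1).\tag{2.12}$$

In particular $|w_t|<L/2$ on $D$, and there

$$F_n=\text{const}+NR_n+\Delta_*+\sum_{t\in\mathcal I}|\zeta_t+w_t|.$$

We compare $F_n$ with

$$\tilde F_n=NR_n+\sum_{t\in\mathcal I}|\zeta_t+\tilde w_t|,$$

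whose gradient $G=\nabla\tilde F_n$ is a sum of independent terms.

*Step 2: localization.* The measure $N^{-1}\sum_{t\in\mathcal I}\delta_{(t/n,\zeta_t)}$ tends in probability to $f_0\,ds\,d\zeta$. For $|u|<L$,

$$\int_{-L}^L(|\zeta+u|-|\zeta|)\,d\zeta=u^2,\qquad\int_{-L}^L\operatorname{sign}(\zeta+u)\,d\zeta=2u.$$

Argue along convergent sequences of points $x$, as in Lemma 2.3(a). We find that $F_n/N$ tends to $U$ up to an additive constant, and that $\partial F_n/N$ and $\partial\tilde F_n/N$ tend to $\nabla U$. The convergence is uniform on each half of $D$, in probability.

The following statements therefore hold with probability tending to one. Because $F_n$ is convex in $\alpha$, all local minimizers with $|\beta|\le T$ lie in $D$. Each lies within any prescribed distance of a critical point or of $(0,\hat\alpha(0))$. Near the latter point, $F_n$ is strictly monotone in $\beta$ on each side of 0, with the signs of $Y$ and $Y+1$. So the only possible atom of $\mathcal N_n$ near 0 is 0 itself, and it is present exactly when $-1<Y<0$.

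Let $x_1^*,\dots,x_d^*$ be the critical points with $|\beta|<T$, and let $H_1,\dots,H_d$ be their Hessians. Let $B_j$ be a small closed disc centered at $x_j^*$, and let $K_{nj}$ be the number of local minimizers of $F_n$ in $B_j$. By convexity in $\alpha$, distinct strict local minimizers have distinct values of $\beta$. It remains to find the joint limit of the $K_{nj}$, and to show that the minimizers in $B_j$ are strict and within $b_n/N$ of each other.

*Step 3: a local limit theorem.* For $\mathbf x\in\prod_jB_j$ let $\mathbf G=(G(x_1),\dots,G(x_d))\in\mathbb R^{2d}$. This is a constant plus a sum over $\mathcal I$ of bounded independent vectors. Split $\mathcal I$ into two halves by taking alternate elements.

By Lemma 2.2(a), there is an interval $[s',s'']$ on which the functions $u(\cdot,x_j^*)$ stay apart. If the discs are small and $t/n\in[s',s'']$, then $\zeta_t$ falls with probability bounded below in each of the $d+1$ intervals cut out by the points $-\tilde w_t(x_j)$. Crossing $-\tilde w_t(x_j)$ changes the $t$th summand by $2\nabla\tilde w_t(x_j)$, in block $j$ only. The characteristic function of that summand thus has squared modulus at most

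$$1-c^{-1}\sum_j\sin^2(\xi_j\cdot\nabla\tilde w_t(x_j)).$$

By Lemma 2.2(a) and compactness, $|\xi|^{-2}\int_{s'}^{s''}\sin^2(\xi\cdot\nabla u(s,x_j^*))\,ds$ is bounded away from zero on $0<|\xi|\le\Lambda$, for every $\Lambda$. The functions $v\mapsto|\xi|^{-2}\sin^2(\xi\cdot v)$ are equicontinuous on bounded sets. By (2.11), the characteristic function $\chi$ of the sum over either half therefore satisfies

$$|\chi(\boldsymbol\xi)|\le e^{-N|\boldsymbol\xi|^2/c_\Lambda}\qquad(|\boldsymbol\xi|\le\Lambda)\tag{2.13}$$

for large $n$ and for $\mathbf x$ in a neighborhood of $\mathbf x^*$ that depends on $\Lambda$. Take the discs so small that this holds throughout $\prod_j B_j$ for $\Lambda=1$.

Esseen's inequality [9] bounds the mass of any unit ball by $c\int_{|\boldsymbol\xi|\le1}|\chi|$. Hence, for every event $\mathcal E$ determined by one half of $\mathcal I$ and every $\mathbf a$,

$$P(|\mathbf G-\mathbf a|\le1,\ \mathcal E)\le cN^{-d}P(\mathcal E).\tag{2.14}$$

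If $|\mathbf G-\mathbf a|\le1$, then one of the two half sums is at least $(|E\mathbf G-\mathbf a|-1)/2$ from its mean. So (2.14) and Hoeffding's inequality give

$$P(|\mathbf G-\mathbf a|\le1)\le cN^{-d}e^{-|E\mathbf G-\mathbf a|^2/(cN)}.$$

Uniform convergence of the density of $\zeta_t$ implies that $EG/N\to\nabla U$ in $C^1(B_j)$. Thus $EG$ has a zero $x_{nj}\to x_j^*$. Write $x_j=x_{nj}+h_j/\sqrt N$. On small discs $|E\mathbf G|\ge\sqrt N|\mathbf h|/c$. Summing the last bound over a lattice of points $\mathbf a$ yields, for every $\delta>0$,

$$N^dEe^{-\delta|\mathbf G|}\le c_\delta e^{-|\mathbf h|/c_\delta}.\tag{2.15}$$

Now fix $\mathbf h$. Then $\mathbf G/\sqrt N$ is asymptotically normal with mean $\mathbf{Hh}=(H_jh_j)_j$. Its limiting covariance $\Sigma$ does not depend on $\mathbf h$, and is nonsingular by (2.13). Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. If $\psi$ is continuous and integrable with compactly supported Fourier transform, then Fourier inversion and dominated convergence, using (2.13), give

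$$N^dE\psi(\mathbf G)\to\phi_\Sigma(\mathbf{Hh})\int\psi.$$

Such functions determine vague convergence, as in the usual proof of the nonlattice local limit theorem [14], [4, Chapter 10]. So $N^dP(\mathbf G\in d\mathbf g)\to\phi_\Sigma(\mathbf{Hh})\,d\mathbf g$ vaguely.

Put $p_{tj}=N\{\zeta_t+\tilde w_t(x_j)\}$ and $\Pi_{nj}=\{(t/n,p_{tj}):t\in\mathcal I\}$. By the Poisson limit theorem, these point processes converge to Poisson processes of intensity $f_0$. The limits are independent because, by Lemma 2.2(a), the expected number of $t$ contributing to bounded windows of two different processes tends to zero.

For fixed $b$, condition also on the set $\mathcal J=\{t:\min_j|p_{tj}|\le b\}$ and on $\{\zeta_t:t\in\mathcal J\}$. Off a negligible event, $|\mathcal J|\le N^{1/4}$. The other $\zeta_t$ remain independent, and each law changes by $O(1/N)$ in total variation. The mean of $\mathbf G$ changes by $O(N^{1/4})$, its covariance changes by $o(N)$, and (2.13) persists. The local limit theorem thus holds uniformly under this conditioning.

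Define the finite measure

$$Q_n^{\mathbf h}=N^d\prod_j\phi(G(x_j))\cdot P.$$

With (2.14) controlling the tails in $\mathbf g$, we have proved that

$$\text{the }Q_n^{\mathbf h}\text{-law of }(G(x_j),\Pi_{nj})_{j\le d}\ \text{ converges weakly to }\ \phi_\Sigma(\mathbf{Hh})\bigotimes_{j\le d}\phi(g)\mu.\tag{2.16}$$

*Step 4: counting under $Q_n^{\mathbf h}$.* Fix $j$, and let $v$ and $C$ belong to $x_j^*$. The function $\Psi_n(y)=NF_n(x_j+y/N)$ has the form (2.8), with $p_t=p_{tj}$ and

$$\begin{gathered}\rho_t(y)=N\{\zeta_t+w_t(x_j+y/N)\},\\ q(y)=\text{const}+(N^2R_n+N\Delta_*)(x_j+y/N)+\sum_{t\in\mathcal I}\operatorname{sign}(p_t)\rho_t(y).\end{gathered}$$

By Hoeffding's inequality, off a negligible event,

$$N^{-1}\sum_{t\in\mathcal I}\operatorname{sign}(p_t)\nabla^2u(t/n,x_j^*)=2f_0\int_0^1 u\nabla^2u\,ds+o(1).$$

Combine this with (2.11) and (2.12). Uniformly for $x_j+y/N\in B_j$,

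$$\begin{gathered}\rho_t(0)=p_t+o(1),\qquad\nabla q(0)=G(x_j)+o(1),\qquad\nabla^2\rho_t=O(1/N),\\ |\nabla\rho_t(y)-v(t/n)|+|\nabla^2q(y)-C|\le c|y|/N+o(1).\end{gathered}$$

The same relations hold with $\tilde F_n$ in place of $F_n$. Negligible events have $Q_n^{\mathbf h}$-measure tending to zero.

In Lemma 2.3(a), let $\epsilon$ be half the smallest absolute eigenvalue of $H_j$. Take $B_j$ so small that $c|y|/N\le\eta/2$ and $\bar v|y|\le LN/2$ on it. For each half of $\mathcal I$, the count in (2.9) has mean $(f_0a/2+o(1))b$, uniformly for $b\le LN/2$, and its variance is at most its mean.

The Chebyshev argument of Lemma 2.3(c) now shows that (2.9) holds for all relevant $r\ge r_0$, outside two events of probability at most $c/r_0$. Each of these events is determined by one half of $\mathcal I$. By (2.14), their $Q_n^{\mathbf h}$-measure is also at most $c/r_0$. Off these events, every element of $\partial\Psi_n(y)$, and also $G(x_j+y/N)$, has norm at least $\epsilon|y|-|G(x_j)|-1$ when $|y|\ge r_0$.

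Put

$$M_{nj}=N^2\int_{B_j}\phi(G(x))\,dx.$$

Up to an event of arbitrarily small $Q_n^{\mathbf h}$-measure, a fixed large disc in $y$ contains all the local minimizers and accounts for all but an arbitrarily small part of $M_{nj}$. On that disc we apply (2.16), Lemma 2.3(b,c) and the continuous mapping theorem. Under $Q_n^{\mathbf h}$, the pairs $(K_{nj},M_{nj})$ converge jointly to the pairs $(\kappa_j,M_j)$ of the corresponding functions (2.3). Moreover, the event that a minimizer is not strict, or that two in the same $B_j$ are more than $b_n/N$ apart, has $Q_n^{\mathbf h}$-measure tending to zero.

Now $N^{2d}d\mathbf x=N^dd\mathbf h$ and $\int\phi_\Sigma(\mathbf{Hh})\,d\mathbf h=\prod_j|\det H_j|^{-1}$. Integrate over $\mathbf h$, with (2.15) providing domination. For bounded $\psi$, continuous in its second argument,

$$E\Big[\psi(\mathbf K_n,\mathbf M_n)\prod_jM_{nj}\Big]\to\int\psi(\boldsymbol\kappa,\mathbf M)\prod_j\frac{\phi(g_j)\,d\mu_j}{|\det H_j|}.\tag{2.17}$$

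*Step 5: removing the weights.* We claim that

$$\lim_{\delta\downarrow0}\limsup_nP(M_{nj}<\delta)=0.\tag{2.18}$$

By Step 2, with probability tending to one, the set-valued map $x\mapsto x-H_j^{-1}\partial\tilde F_n(x)/N$ takes the concentric disc of half the radius of $B_j$ into itself. It has a closed graph and convex values. By Kakutani's fixed point theorem, $\tilde F_n$ has a stationary point $x^\circ$ in that disc.

Let $\nu(x)$ count the $t\in\mathcal I$ with $N|\zeta_t+\tilde w_t(x)|\le\bar v$. If $|x-x^\circ|\le1/N$, only these terms can vanish between $x$ and $x^\circ$. Hence $|G(x)|\le c(1+\nu(x))$.

For fixed $x$, the signs of the $\zeta_t+\tilde w_t(x)$ determine $G(x)$. Given these signs, $\nu(x)$ is a sum of $O(N)$ independent indicators, each with probability $O(1/N)$. Thus $E[e^{\nu(x)}\mid G(x)]$ is bounded. Markov's inequality and (2.15), applied to the single disc $B_j$, give

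$$N^2\int_{B_j}P\{b<|G(x)|\le c(1+\nu(x))\}\,dx\le c'e^{-b/c'}.$$

So with probability at least $1-c'e^{-b/c'}-o(1)$, we have $|G|\le b$ on at least half of the disc $|x-x^\circ|\le1/N$. Then $M_{nj}\ge\frac\pi2\min_{|g|\le b}\phi(g)$, which proves (2.18).

In (2.17) take $\psi=\psi_0(\mathbf K)/\prod_j\max(M_j,\delta)$, with $\psi_0$ bounded and nonnegative, and let $\delta\downarrow0$. By (2.18) and monotone convergence, $\mathbf K_n$ converges to a product law. The choice $\psi_0=1$ shows that no mass is lost, and (2.10) identifies the factors with (2.4).

In the same way, an event whose $Q_n^{\mathbf h}$-measure tends to zero for every $\mathbf h$ has probability tending to zero. This gives strictness and the bound on the width of the clusters. The mean is given by Lemma 2.3(c), and $\det A>0$ by Lemma 2.2(a). Averaging over the conditioning of Step 1 completes the proof. □

## 3. Pile-up probabilities

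### 3.1. The limit distribution of the estimator

Let $\beta^{(J)}$ be the local minimizer of $V$ nearest to 0. For $\gamma=0$, this is the limit proposed in [3]. Let $\hat\beta$ be the atom of $\mathcal N$ nearest to 0.

**Theorem 3.1.** *For every $\gamma$,*

$$n(\hat\theta_n-1)\xrightarrow{d}\hat\beta,\qquad P(\hat\theta_n=1)\to P(-1<Y<0).$$

*Almost surely $|\hat\beta|\le|\beta^{(J)}|$. With positive probability, the inequality is strict and $\hat\beta$ is a local maximizer of $V$. In particular, $\hat\beta$ and $\beta^{(J)}$ have different distributions.*

*Proof.* If a critical point is a local minimizer of $U$, then the uniform convergence in Step 2 forces $P(K_{nj}\ge1)\to1$, so $\pi_0=0$ there. Thus every local minimizer of $V$ is an atom of $\mathcal N$. By Lemma 2.2, both $\hat\beta$ and $\beta^{(J)}$ exist and are unique, and $|\hat\beta|\le|\beta^{(J)}|$. The two limits follow from Theorem 2.1.

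For the remaining assertion, keep $S$ fixed and add the drift $\lambda h(s)\,ds$ to $W$, where $h(s)=e^{\delta s}(s-\frac12)$. By the Cameron–Martin theorem applied to $W^\circ$, the new law of $(S,W)$ is equivalent to the old one. The new profile $V_\lambda$ satisfies

$$\lambda^{-2}V_\lambda(\beta)\to-\frac{k(\beta)^2}{4f_0},\qquad k(\beta)=\frac{\int_0^1e^{\beta s}h(s)\,ds}{(\int_0^1e^{2\beta s}ds)^{1/2}},$$

as $\lambda\to\infty$, in $C^2$ on compact intervals on either side of 0.

We have $k(-\delta)=0$. For small $\delta>0$ we also have $k'>0$ on $[-2\delta,2\delta]$, because $k'(0)=1/12$ when $\delta=0$. So for large $\lambda$, the function $V_\lambda$ has a local maximum near $-\delta$ and no local minimum in $[-2\delta,2\delta]$. By equivalence, $V$ has this property with positive probability. Since $m>0$, the cluster at that maximum is nonempty with positive conditional probability. □

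The pile-up probability found in [3] is therefore correct, while the continuous part of the proposed limit must be changed.

### 3.2. Away from the unit root

For a standard Brownian motion $S^\circ$ put

$$\Gamma(s)=\int_0^s\Big(S^\circ(r)-\int_0^1S^\circ\Big)dr,\qquad v_\infty=(\Gamma,1),\qquad C_\infty=-\begin{pmatrix}2\int_0^1\Gamma^2&\int_0^1\Gamma\\ \int_0^1\Gamma&0\end{pmatrix}.$$

Define the absolute constant

$$p_*=E[1-\pi_0(v_\infty,C_\infty)],$$

where (2.4) is evaluated with $f_0=1/2$.

**Theorem 3.2.** *Let $\theta_0=1+\gamma/n$. For every $\epsilon>0$,*

$$\lim_{|\gamma|\to\infty}\lim_{n\to\infty}P(\hat\theta_n=1)=0,\qquad\lim_{|\gamma|\to\infty}\lim_{n\to\infty}P(0<n|\hat\theta_n-1|<\epsilon)=p_*,$$

*whereas $P(|\beta^{(J)}|<\epsilon)\to0$. Moreover,*

$$0<p_*\le E\int_0^1\Big|1-\Gamma(s)\frac{\int_0^1\Gamma}{\int_0^1\Gamma^2}\Big|\,ds<1.\tag{3.1}$$

*Proof.* Use the same $(S,W)$ for all $\gamma$, and take $S^\circ=S/\tau$. Put $\alpha=-\gamma a$ and $w=J_\beta+ae^{\beta s}$. Then $u=-\gamma w+\beta J_\beta$. Almost surely, in $C^2$ on compact intervals,

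$$\gamma^{-2}\{V(\beta)-\beta^+\}\to V_\infty(\beta)=f_0\min_a\int_0^1w^2ds.$$

Let $e_k(s)=\sqrt2\sin\pi ks$ and $\xi_k=\int e_k\,dS$. The functions $e_k'+\beta e_k$ are orthogonal, with squared norms $\pi^2k^2+\beta^2$, and their orthogonal complement is spanned by $e^{\beta s}$. Since $dw=\beta w\,ds+dS$, we have $\int w(e_k'+\beta e_k)\,ds=-\xi_k$. Hence

$$V_\infty(\beta)=f_0\sum_{k\ge1}\frac{\xi_k^2}{\pi^2k^2+\beta^2},$$

a series of the type that occurs in the Gaussian theory [6]. Its only critical point is a nondegenerate maximum at 0.

Next let $\bar S=S-\int_0^1S=\tau\Gamma'$ and $a_0=-W(1)/(2f_0)$. At $(0,\hat\alpha(0))$,

$$u=a_0-\gamma\bar S,\qquad\partial_\beta u=S+a_0s-\gamma\tau\Gamma.$$

Substitute these in $Y=\partial_\beta U(0-,\hat\alpha(0))$ and use $\Gamma(0)=\Gamma(1)=0$. The result is

$$Y=Y|_{\gamma=0}-\gamma\int_0^1\bar S\,(2f_0S-W)\,ds.$$

Given $S$, the last integral is a nondegenerate normal variable. So $|Y|\to\infty$ almost surely, which proves the first limit.

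For large $|\gamma|$, the derivative of $V-\beta^+$ is strictly decreasing on a fixed neighborhood of 0 and has modulus greater than 1 on the rest of $[-\epsilon,\epsilon]$. Also $Y\notin[-1,0]$. It follows that $V$ has no local minimum in $[-\epsilon,\epsilon]$, and exactly one critical point there, which tends to 0. This proves the assertion about $\beta^{(J)}$. By Theorem 3.1 and bounded convergence, the second limit will follow once we show that $\pi_0$ at this critical point tends to $\pi_0(v_\infty,C_\infty)$.

At this point $w\to\tau\Gamma'$, $\partial_\beta w\to\tau\Gamma$ and $\partial_\beta^2w\to2\tau\int_0^s\Gamma$, uniformly in $s$. Put $D_\gamma=\operatorname{diag}(-1/(\gamma\tau),1)$. Integration by parts in (2.2) gives

$$D_\gamma v\to v_\infty,\qquad D_\gamma CD_\gamma\to2f_0C_\infty.$$

By shift invariance, the unit square in (2.4) may be replaced by any rectangle, provided we divide by its area. The substitution $\Phi(y)\mapsto\Phi(D_\gamma y)$ then shows that $\pi_k(v,C)=\pi_k(D_\gamma v,D_\gamma CD_\gamma)$. The substitution $\Phi(y)\mapsto c\Phi(y/c)$ shows that $\pi_k$ is unchanged when $f_0$ and $C$ are both divided by $c$. Taking $c=2f_0$ reduces us to $f_0=1/2$. The limiting Hessian is then $\operatorname{diag}(-\int\Gamma^2,1)$, which is nonsingular.

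It remains to check continuity of

$$1-\pi_0=|\det H|^{-1}\int(\kappa_0/\kappa)\,d\mu\qquad(0/0=0)$$

at $(v_\infty,C_\infty)$. By Lemma 2.3, for $\mu$-almost every $(g,\Pi)$ both $\kappa$ and $\kappa_0$ are eventually constant as $(v,C)$ approaches this point. The integrand is dominated by $\kappa_0$, whose integral converges by (2.6). The generalized dominated convergence theorem gives the required continuity.

Finally, let $\psi=1-\Gamma\int\Gamma/\int\Gamma^2$. At $(v_\infty,C_\infty)$,

$$\frac{\det A}{|\det H|}=\int\psi=\int\psi^2=1-\frac{(\int\Gamma)^2}{\int\Gamma^2},\qquad\frac{v^\perp\cdot Cv^\perp}{|\det H|}=-2\psi.$$

Thus $m=\int\psi+2\int\psi^-=\int|\psi|$. Almost surely $0<m\le(\int\psi^2)^{1/2}<1$, and therefore $0<1-\pi_0\le m<1$. This proves (3.1). □

For fixed $\theta_0$, a shorter argument shows that the estimator still stays near 1 with probability bounded away from zero.

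**Theorem 3.3.** *For each $\epsilon>0$ there is $q(\epsilon)>0$, not depending on the noise distribution, such that for every fixed $\theta_0\ne1$,*

$$\liminf_{n\to\infty}P(n|\hat\theta_n-1|<\epsilon)\ge q(\epsilon).$$

*In particular, $\hat\theta_n$ is inconsistent at every $\theta_0\neq1$.*

*Proof.* We may assume $\epsilon\le1$. For $\omega\in L^1[0,1]$ put

$$\mathcal D_\omega(\beta)=\min_a\int_0^1\Big|\omega(s)+\beta\int_0^se^{\beta(s-r)}\omega(r)\,dr+ae^{\beta s}\Big|\,ds.$$

This is continuous in $\omega$. The partial sums of the $X_t$, divided by $(1-\theta_0)\tau\sqrt n$, converge to $S^\circ$. Put $z_0=(1-\theta_0)\tau\sqrt n\,a$ in (1.2) and sum by parts. Jointly for $\beta=0,\pm\epsilon$,

$$\frac{\min_{z_0}\ell_n(1+\beta/n,z_0)}{|1-\theta_0|\tau n^{3/2}}\xrightarrow{d}\mathcal D_{S^\circ}(\beta).$$

If the left side is smaller at 0 than at both of $\pm\epsilon$, then $\ell_n$ has a local minimizer with $|\beta|<\epsilon$. So the bound holds with

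$$q(\epsilon)=P\{\mathcal D_{S^\circ}(0)<\min(\mathcal D_{S^\circ}(-\epsilon),\mathcal D_{S^\circ}(\epsilon))\}.$$

This event is open in $L^1$, where Wiener measure has full support. It suffices to exhibit one $\omega$ in it.

Take $\omega=1_{[1/8,7/8]}$. The integrand becomes

$$e^{\beta s}\big|a+e^{-\beta/8}1_{\{s\ge1/8\}}-e^{-7\beta/8}1_{\{s>7/8\}}\big|.$$

For $|\beta|\le1$, the middle interval carries more than half of the weight $e^{\beta s}ds$, so the minimum is at $a=-e^{-\beta/8}$. Hence $\mathcal D_\omega(\beta)=2\sinh(\beta/8)/\beta$, which has a strict minimum at 0. □

### 3.3. Remarks

**Remark 1.** The true minima of $U$ split as well. Since $\det H=\det A+2f_0\int v^\perp\cdot Cv^\perp ds-C_{12}^2$, a critical point with $\det H>0$ has

$$m=1+\frac{C_{12}^2+2f_0\int_0^1(v^\perp\cdot Cv^\perp)^-\,ds}{\det H}.$$

This exceeds 1 by Lemma 2.2(b). So each such point carries two or more local minima with positive conditional probability.

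**Remark 2.** For every $T>0$, the limiting count $\mathcal N([-T,T])$ is finite but has infinite second moment. Indeed, $E[K_x^2\mid S,W]\ge(\det A/\det H)^2$. Apply the Rice formula for weighted zeros of a Gaussian field [2, Theorem 6.4], conditionally on $S$ and with truncated weights. By monotone convergence,

$$E[\mathcal N([-T,T])^2\mid S]\ge\int_{0<|\beta|<T}(\det A)^2\,E\big[|\det H|^{-1}\,\big|\,S,\nabla U(x)=0\big]\,p_x(0)\,dx,$$

where $p_x$ is the conditional density of $\nabla U(x)$. Here $H_{22}>0$ is nonrandom, and $H_{11}$ is a nondegenerate normal variable given $(S,\nabla U,H_{12})$. The inner expectation is therefore infinite.

**Remark 3.** We have not evaluated $p_*$. As an indication of size only, the leading Karhunen–Loève component of $\Gamma$ is proportional to $\sin\pi s$ and carries $90/\pi^4\approx92\%$ of the variance. For this shape the mean cluster size is $\int_0^1|1-\frac4\pi\sin\pi s|\,ds\approx0.34$.

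**Remark 4.** The hidden pile-up concerns the rule that selects the local optimum nearest to 1. By uniform convergence, a saddle of $U$ cannot be a limit of global minimizers. There is thus no conflict with the simulations for $\theta_0\ne1$ in [3, Table 3], which use global optimization.

**Remark 5.** Two ingredients of the proof are adapted from other settings. The vertex term in (2.6) is the Poisson analogue of the calculation behind the finite-sample density of regression quantiles [10]. Weighting by $\phi(g)/M$ in (2.10) is a form of the inversion formula of Palm theory.
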